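# Why Loss Re-weighting Matters Even If You Never Stop: Competition for Neurons in ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss reweighting is commonly understood to change the order in which an overparameterized network learns its classes, but not the classifier it ends with. We show that a ReLU can make the early effect permanent. We analyze weighted cross-entropy gradient flow, for all time, on two-layer ReLU networks with small Gaussian initialization. The data are a high-dimensional Gaussian mixture, and the class sizes and weights are arbitrary. Early in training the $k$ classes compete for each neuron, and exactly one wins it. A class that wins no neuron is never predicted again. Under a Zipf law, vanilla training at polynomial width $m$ therefore learns only $\log_2 m+O(1)$ classes. Under STEP imbalance of any ratio $R>1$, it needs width exponential in $k$ to learn a single minority. One explicit weighting learns all classes with $O(k\log k)$ neurons. For this weighting we also compute the test-error exponent, and show that early stopping multiplies it by a factor of up to $(1+R)/2$.

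## I. Introduction

When some classes have far fewer training examples than others, the standard remedy is to minimize a reweighted loss

$$\mathcal L(\theta)=\sum_{i\in[n]}\omega_{y_i}\,\ell(f_\theta(x_i),y_i),\tag{1}$$

where $\omega_c$ decreases with the size $n_c$ of class $c$. Vanilla empirical risk minimization (ERM) is the case $\omega\equiv1$.

For overparameterized models, the accepted account is that the weights help early in training and make little difference at convergence [2]–[6]. Zhao and Thrampoulidis [1] explain the early benefit in the unconstrained features model (UFM), with squared loss and spectral initialization. There, vanilla ERM learns minorities late, the weights $n_c^{-1/2}$ remove most of the delay, and both runs end at the same logits. They leave open the extension beyond squared loss and the behavior at test time.

Their model has no nonlinearity, and a late class always catches up. This raises two questions:

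> *In a nonlinear network, is a late class ever learned? What do the weights and the stopping time each contribute to the test error?*

We answer both for two-layer ReLU networks trained with cross-entropy (CE) from small random initialization. The weights decide which classes are ever learned, and they change the required width from exponential to nearly linear in $k$. The stopping time decides how well those classes generalize.

Section II illustrates the results. Section III introduces the network and a small-scale model (SSM) of its dynamics. Section IV contains the theorems. Earlier work is discussed in Appendix A, and the longer proofs are in Appendix B.

## II. Motivating Example

Take many well-separated Gaussian classes with sizes $n_c\propto1/c$, and a network of width $m=k^{10}$. Width $k$ would already suffice to classify them. In the regime of Section IV, the following happens.

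1. **Vanilla ERM learns about $10\log_2k$ classes.** The others are never predicted, however long training runs. Each doubling of the width adds about one class.
2. **Reweighting learns all $k$ classes**, and does so already at width $2k\log k$.

As $k$ grows, the terminal balanced test accuracy thus tends to $0$ without reweighting and to $1$ with it. The gap is a many-class effect, so one would not expect to see it in a four-class experiment such as that of [1].

## III. Small-Scale Model

### A. Model Description

**Data.** There are $k\ge3$ classes, with orthonormal mean directions $\mu_c\in\mathbb R^p$. An example of class $c$ is $x=\sqrt\rho\,\mu_c+\xi$, where $\rho>0$ and $\xi\sim N(0,I_p/p)$. The training set contains $n_c$ independent examples of class $c$, indexed by $I_c$. As $p\to\infty$, their Gram matrix $K$ converges in probability to

$$K^0_{ii'}=\mathbb 1[i=i']+\rho\,\mathbb 1[y_i=y_{i'}].$$

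The orthonormal inputs of the UFM correspond to $\rho=0$. Let $\hat x_c$ be the unit vector along $\sum_{i\in I_c}x_i$, and put

$$z_c=e_c-\tfrac1k\mathbf 1,\qquad \kappa=\|z_c\|=\sqrt{1-1/k},\qquad s_c=\sqrt{\rho+1/n_c},\qquad a_c=\omega_cn_cs_c .$$

We call $a_c$ the **rate** of class $c$. It is the limit of $\omega_c\|\sum_{i\in I_c}x_i\|$.

**Network and training.** Let $f(x)=\sum_{j\in[m]}w_j\,\sigma(\langle v_j,x\rangle)$, with $\sigma(h)=\max(h,0)$ and $w_j\in\mathbb R^k$. The loss $\ell$ is CE, and all $\omega_c$ are positive. Write $h_{ji}=\langle v_j,x_i\rangle$ and $r_i=e_{y_i}-\operatorname{softmax}(f(x_i))$. Gradient flow on (1) is

$$\dot w_j=\sum_i\omega_{y_i}\sigma(h_{ji})\,r_i,\qquad \dot v_j=\sum_i\omega_{y_i}\chi_{ji}\langle w_j,r_i\rangle\,x_i. \tag{2}$$

Here $\chi_{ji}(t)\in[0,1]$ equals $1$ if $h_{ji}>0$ and $0$ if $h_{ji}<0$. Our results hold for every absolutely continuous solution.

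**Initialization.** Independently, $v_j(0)\sim N(0,\epsilon^2I_p/p)$ and $w_j(0)=\epsilon G_j$, with $G_j\sim N(0,I_k)$. The component of $w_j$ along $\mathbf 1$ is constant and shifts all logits equally, so we delete it. Thus $w_j(0)=\epsilon g_j$, where $g_j=G_j-\bar G_j\mathbf 1$ is centered.

As $p\to\infty$, the probability that some neuron starts inactive on an entire class is at most $\zeta+o(1)$, where

$$\zeta=m\sum_c\mathbb E\big[\Phi(\sqrt\rho\,Z)^{n_c}\big],\qquad Z\sim N(0,1),$$

and $\Phi$ is the normal distribution function. This quantity vanishes as $\min_cn_c\to\infty$. As $\rho\to0$ it tends to $m\sum_c2^{-n_c}$.

**Test error.** A class is *predicted* if its logit is the unique maximum. The balanced test error is the average of the $k$ class-conditional errors.

**The SSM.** We will show that $v_j\approx v_j(0)+\sum_cu_{jc}\hat x_c$, where $u(0)=0$ and

$$\dot w_j=\sum_ca_cu_{jc}\,r_c,\qquad \dot u_{jc}=a_c\langle w_j,r_c\rangle+\nu_{jc},\qquad r_c=e_c-\operatorname{softmax}\Big(s_c\sum_ju_{jc}w_j\Big).\tag{3}$$

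The ReLU enters through the conditions $u_{jc}\ge0$, $\nu_{jc}\ge0$ and $\nu_{jc}u_{jc}=0$. Such projected equations have unique global solutions [7]. The difference of two solutions satisfies $\langle\Delta u,\Delta\nu\rangle\le0$, so Grönwall estimates apply as if $\nu$ were absent. We call $\langle w_j,r_c\rangle$ the *drive* of neuron $j$ on class $c$.

### B. A Key Interpretation: Each Neuron Is a Contest

While the logits are small, $r_c\approx z_c$ and the neurons decouple. After division by $\epsilon$, each follows the **contest**

$$\dot w_c=a_cu_c-b,\qquad \dot u_c=a_cw_c+\nu_c,\qquad b=\frac1k\sum_la_lu_l,\qquad w(0)=g,\quad u(0)=0.\tag{4}$$

Each class reinforces itself at its own rate and inhibits the others through $b$. Once $u_c=0$ and $w_c<0$, the ReLU removes the only term that could raise $w_c$ again.

The contest is fair when all rates are equal. This happens for the **balancing weights**

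$$\omega_c\propto\frac1{\sqrt{n_c(1+\rho n_c)}}.\tag{5}$$

They reduce to the square-root weights of [1] when $\rho n_c\ll1$, and to inverse-frequency weights when $\rho n_c\gg1$.

## IV. Analysis

The analysis has four steps. (A) We show that the contest has one winner. (B) We show that the winners determine the rest of training. (C) We find the width needed to learn the classes. (D) We compute the effect of the stopping time.

We use repeatedly that an absolutely continuous function has zero derivative almost everywhere on its zero set.

### A. Dynamics of a Single Neuron

**Lemma IV.1.** *Fix positive rates. For almost every $g\in\mathbf 1^\perp$, the solution of (4) has the following properties.*

*(a) Each class has an elimination time $t_c\in[0,\infty]$. On $(0,t_c)$ we have $u_c>0$. On $[t_c,\infty)$ we have $u_c=0$ and $w_c<0$.*

*(b) Exactly one class, the **winner**, has $t_c=\infty$. If its rate is $a_*$, then $e^{-\kappa a_*t}u_c(t)\to A(g)\in(0,\|g\|]$.*

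*(c) Let $k_-$ be the number of negative entries of $g$. Every class $l$ with $a_l>a_*$ satisfies*

$$g_l\le\frac{\|g\|}{a_l-a_*}\,\min\Big\{\frac{\|a\|}k,\ \frac{a_l}{\sqrt{k_-}}\Big\}.\tag{6}$$

*Proof.* We may assume that no entry of $g$ is zero. Let $N=\|w\|^2+\|u\|^2$ and $Q=\sum_ca_cu_cw_c$. Since $w$ is centered and $\nu_c\dot u_c=0$ almost everywhere,

$$\dot N=4Q,\qquad \dot Q=\|\dot w\|^2+\|\dot u\|^2 .$$

By Cauchy–Schwarz, $\dot N^2\le N\ddot N$, so **$\log N$ is convex**. Some $g_c$ is positive, so $u$ moves immediately. Hence $Q>0$, $u\ne0$ and $b>0$ for all $t>0$.

*Elimination.* If $u_c=0$ and $w_c<0$ at some time, both persist, since then $\dot w_c=-b\le0$. This covers $g_c<0$, with $t_c=0$.

If $g_c>0$, let $t_c$ be the first return of $u_c$ to zero. When $t_c$ is finite, $w_c(t_c)\le0$. If equality held, then $\dot w_c(t_c)=-b<0$ would make $w_c$ positive just before $t_c$. Then $u_c$ would be increasing there, which is impossible. This proves (a). Since $u\neq0$, at least one class survives forever.

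*Ties have measure zero.* Any two solutions satisfy

$$\tfrac12\tfrac{d}{dt}\big(\|\Delta w\|^2-\|\Delta u\|^2\big)=-\langle\Delta u,\Delta\nu\rangle\ge0,\qquad\text{so}\qquad\|\Delta w(t)\|\ge\|\Delta g\|.\tag{7}$$

Fix an integer $T$ and a set $\mathcal A$ with $2\le|\mathcal A|\le k-1$. Let $\mathcal T$ be the set of $g$ with $\|g\|\le T$, survivor set $\mathcal A$, and all eliminations complete by time $T$.

After time $T$, we have $\dot w=Bu_{\mathcal A}$ and $\dot u_{\mathcal A}=B^\top w$, where $B$ has columns $a_cz_c$ for $c\in\mathcal A$. The matrix $B^\top B$ is positive definite, and its off-diagonal entries are negative. By Perron–Frobenius, the singular values of $B$ satisfy $0<\sigma_1<\sigma_2\le\cdots$, and the right singular vector for $\sigma_1$ is positive.

Along the $i$-th singular pair, the coordinates of $(w,u_{\mathcal A})$ are

$$\alpha_ie^{\sigma_it}(1,1)+\alpha_i'e^{-\sigma_it}(1,-1).$$

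The rest of $w$ is constant, and all coefficients are bounded on $\mathcal T$. Suppose $\alpha_i\ne0$ for some $i\ge2$. Then the fastest-growing part of $u_{\mathcal A}$ is a nonzero vector orthogonal to a positive vector. It has a negative entry, which contradicts $u\ge0$.

Hence $\{w(t):g\in\mathcal T\}$ lies in a box in $\mathbf 1^\perp$ of volume $O(e^{(\sigma_1-\sigma_2)t})$. By (7), $\mathcal T$ is a 1-Lipschitz image of a subset of this box. Letting $t\to\infty$ shows that $\mathcal T$ is null. A countable union over $T$ and $\mathcal A$ gives uniqueness of the winner.

*Growth.* After the last elimination, write $w=\alpha z_c/\kappa+w^\perp$, where $c$ is the winner and $w^\perp\perp z_c$. Then $w^\perp$ is constant, $\dot\alpha=\kappa a_*u_c$ and $\dot u_c=\kappa a_*\alpha$. Also $\alpha>0$, because $Q>0$. So the limit $A(g)$ exists and is positive. The slope of the convex function $\log N$ increases to $2\kappa a_*$, and therefore

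$$N(t)\le\|g\|^2e^{2\kappa a_*t}\quad\text{for all }t\ge0.\tag{8}$$

This completes (b).

*Proof of (c).* The sum $\psi=w_l+u_l$ satisfies $\dot\psi\ge a_l\psi-b$. Thus

$$g_l\le e^{-a_lt}\sqrt{2N(t)}+\int_0^te^{-a_ls}\,b(s)\,ds.\tag{9}$$

By (8), the first term vanishes as $t\to\infty$. The inequality $b\le\|a\|\sqrt N/k$ then gives the first bound in (6).

Each class with $g_c<0$ has $w_c=g_c-\int_0^tb$, so $\int_0^tb\le\sqrt{N/k_-}$. Integration by parts in (9) gives the second bound. ∎

### B. Dynamics of the Network

Let $c_j$ be the winner for $g_j$, and let $S=\{c_1,\dots,c_m\}$. For $\lambda\in\mathbb R^k_{\ge0}$ define

$$F_\lambda(x)=\sum_c\lambda_c\,z_c\,\sigma(\langle\hat x_c,x\rangle).$$

Set $\gamma_S=(2\kappa\sum_{c\in S}1/s_c)^{-1}$ and $\lambda^S_c=\mathbb 1[c\in S]\,\gamma_S/s_c$. Appendix B shows that, for the Gram matrix $K^0$, $F_{\lambda^S}$ is the max-margin network for the examples of the classes in $S$.

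**Theorem IV.2.** *Fix $k$, $m$, $\rho$, the class sizes and the weights. Fix $\delta>0$, and $\tau>0$ different from every $1/(\kappa a_c)$. There is a time $T_0$, and for each sufficiently small $\epsilon$ a time $T_1$, such that the following hold for all sufficiently large $p$, with probability at least $1-\zeta-\delta$.*

1. ***Lost classes.*** *Let $c\notin S$ and $t\ge T_0$. Every training example of class $c$ has zero hidden features, and class $c$ is not predicted at any $x\in\mathbb R^p$.*
2. ***Learning times.*** *Let $c\in S$ and $t=\tau\log(1/\epsilon)$. Each training example of class $c$ has loss within $\delta$ of $\log k$ if $\tau<1/(\kappa a_c)$, and below $\delta$ if $\tau>1/(\kappa a_c)$.*
3. ***Terminal phase.*** *For all $t\ge T_1$ and all $x$,*
$$\big\|f(x)/\|\theta\|^2-F_{\lambda^S}(x)\big\|\le\delta\|x\|,$$
*and the balanced test accuracy is within $\delta$ of $|S|/k$.*

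The proof is in Appendix B. Since $T_0$ does not depend on $\epsilon$, classes are lost while the logits are still $O(\epsilon^2)$.

Part 2 is a CE counterpart of the step-function law in [1], for arbitrary class sizes and random initialization. Part 3 says that the weights affect the terminal classifier through $S$, and only through $S$.

### C. Implications for Width

The winners $c_j$ are independent with a common law $\pi$, which depends only on the rates.

**Theorem IV.3.**

*(a) For the balancing weights (5) and any class sizes, $\pi$ is uniform. Hence $\mathbb P(S\ne[k])\le ke^{-m/k}$.*

*(b) For every $\Gamma>1$ there is $\beta=\beta(\Gamma)>0$ with the following property. For any class sizes, any weights and any $\bar a>0$, if $q$ classes have rate at least $\Gamma\bar a$, then*

$$\mathbb P(S\text{ contains a class of rate at most }\bar a)\le5m\,e^{-\beta q}.$$

*(c) Consider vanilla ERM with $n_c=\lceil n_k(k/c)^\eta\rceil$, where $\eta>0$ and $k\ge k_0(\eta)$. Let $c_0=\lfloor\log_2m\rfloor$. For every integer $h\ge0$ with $c_0+h\le\log^2k$,*

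$$\mathbb P\big(\{1,\dots,c_0-h\}\subseteq S\subseteq\{1,\dots,c_0+h\}\big)\ge1-2^{3-h}.$$

*Proof.* (a) With equal rates, (4) is permutation equivariant, and $g$ is exchangeable. The winner is almost surely unique, so it is uniform. Apply a union bound.

(b) Except with probability $4e^{-\beta_0k}$, for an absolute $\beta_0>0$, we have $\|g\|^2\le2k$, $|\bar G|\le1/4$, and $G_c<-1/4$ for at least $k/4$ classes. On this event $\|g\|/\sqrt{k_-}<3$.

If also $a_*\le\bar a$, then (6) forces $G_l\le4\Gamma/(\Gamma-1)$ for all $q$ fast classes. This has probability $\Phi(4\Gamma/(\Gamma-1))^q$. Use $q\le k$ and a union bound over neurons.

(c) Here $a_c=\sqrt{n_c+\rho n_c^2}$, so $\sqrt{n_c/n_l}\le a_c/a_l\le n_c/n_l$ for $c<l$. Let $q=\lfloor\log^2k\rfloor$. Uniformly in $n_k$ and $\rho$, and for $l\le q$,

$$\|a\|^2\le2a_1^2\sum_{c\le k}c^{-\eta},\qquad \frac{n_l}{n_{l+1}}\ge\frac{(1+1/q)^\eta}{1+((q+1)/k)^\eta},\qquad a_{l+1}\ge\frac{a_1}{2(q+1)^\eta}.$$

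Thus $\|a\|/\sqrt k\le a_1k^{-\Omega(1)}$, whereas $a_l-a_{l+1}\ge a_1/\mathrm{polylog}(k)$.

Except with probability $O(e^{-\sqrt k/2})$, we have $\|g\|^2\le2k$ and $|\bar G|\le k^{-1/4}$. On this event, for a deterministic $\delta_k=k^{-\Omega(1)}$ and every $l\le q$:

- if $G_l<-\delta_k$, then $g_l<0$ and $l$ loses;
- if $G_l>\delta_k$, then by (6) the winner has index at most $l$.

Since $q\delta_k\to0$, for large $k$ and $c\le q$ we obtain

$$\pi_c\ge(\tfrac12-\delta_k)^c-O(e^{-\sqrt k/2})\ge2^{-c-1},\qquad\sum_{l>c}\pi_l\le(\tfrac12+\delta_k)^c+O(e^{-\sqrt k/2})\le2^{1-c}.$$

So some winner exceeds $c_0+h$ with probability at most $m2^{1-c_0-h}\le2^{2-h}$. Some class $c\le c_0-h$ is missed with probability at most

$$\sum_{c\le c_0-h}e^{-m2^{-c-1}}\le\sum_{c\le c_0-h}2^{c+1}/m\le2^{2-h}.\qquad∎$$

**STEP imbalance.** Suppose that half of the classes are $R>1$ times larger than the rest. For vanilla ERM, part (b) applies with $\Gamma=\sqrt R$ and $q=k/2$. Learning even one minority then requires width $e^{\Omega(k)}$.

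Inverse-frequency weights give $a_c=s_c$. When $\rho\min_cn_c\le1$, they overshoot by a constant factor, and the *majorities* are lost instead.

**Balancing is necessary.** Suppose that some weighting gives $S=[k]$ with probability at least $1/2$. By (b), for every $\Gamma>1$, all but $O_\Gamma(\log m)$ of its rates lie within a factor $\Gamma$ of the smallest. At subexponential width, it must therefore be close to (5) on almost all classes.

Theorem IV.2 does not quantify $\epsilon$. In the SSM, polynomially small initialization already loses the minorities.

**Proposition IV.4.** *Consider (3) for vanilla ERM under STEP imbalance with ratio $R>1$. There are $C,\beta>0$, depending only on $R$, such that the following holds. If $m\epsilon^2\max_cs_c\le k^{-C}$, then with probability at least $1-Cme^{-\beta k}$,*

$$u_{jc}=0\quad\text{and}\quad w_{jc}<0\qquad\text{for all }j,\text{ all minorities }c,\text{ and all }t\ge C\log k/\min_la_l.$$

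The proof is in Appendix B. The hypothesis allows the usual output scale $\epsilon^2=1/m$ when $\rho$ and $1/\min_cn_c$ are polynomially small.

### D. Implications for the Stopping Time

With balancing weights and enough neurons, the balanced test error is exponentially small in $p$. Write it as $e^{-p\,\mathcal E(t)}$, and define

$$\mathcal E_*=\frac{\rho^2}{4\max_cs_c^2},\qquad R_\rho=\frac{\max_cs_c^2}{\min_cs_c^2}.$$

As $\rho\to0$, $R_\rho$ increases to the imbalance ratio $\max_cn_c/\min_cn_c$.

**Theorem IV.5.** *Use the weights (5), with common rate $a$. Let $0<\tau<1/(\kappa a)$ and $m\ge m_0(k,\delta)$. With the quantifiers and the probability of Theorem IV.2,*

$$\mathcal E\big(\tau\log(1/\epsilon)\big)=(1\pm\delta)\,\mathcal E_*,\qquad\mathcal E(t)=(1\pm\delta)\,\frac{2\,\mathcal E_*}{1+R_\rho}\quad\text{for all }t\ge T_1.$$

*Suppose also that two classes share the smallest size. Then no classifier that sees $x$ only through its inner products with the training examples has exponent above $(1+\delta)\mathcal E_*$.*

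*Proof.* Condition on the training set. For a test point of class $c$, the scores $X_l=\langle\hat x_l,x\rangle$ are jointly Gaussian, with mean $(\rho/s_c)e_c+o(1)$ and covariance $(I+o(1))/p$.

For $\lambda>0$, the classifier $F_\lambda$ errs exactly when $X_c\le0$, or $\lambda_cX_c\le\lambda_lX_l$ for some $l\ne c$. The nearest such point lies on a boundary of the second kind and has $X_c>0$. Gaussian tail bounds therefore give the limiting exponent

$$\min_{c\ne l}\ \frac{\rho^2}{2s_c^2}\cdot\frac{\lambda_c^2}{\lambda_c^2+\lambda_l^2}.\tag{10}$$

Suppose that a positive multiple of $f$ is within $\delta'\|x\|$ of $F_\lambda$. For a large constant $C$, the event $\|x\|>C$ has a larger exponent than (10). Outside that event, each logit gap changes by $O(\delta')$. So the exponent of $f$ differs from (10) by $O(\delta')+o(1)$.

For large $m$, $S=[k]$ with probability close to one. Theorem IV.2 then gives $\lambda_c\propto1/s_c$ for $t\ge T_1$, and (10) equals $2\mathcal E_*/(1+R_\rho)$.

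At $t=\tau\log(1/\epsilon)$, Lemmas B.1(c) and B.2 show that $f/(\epsilon e^{\kappa at})^2$ approaches $F_\lambda$ in the same sense, with

$$\lambda_c=\kappa^{-1}\sum_{j:\,c_j=c}A(g_j)^2 .$$

With equal rates, the law of $(c_j,A(g_j))$ depends only on $k$ and is symmetric in the classes. Also $0<A(g)\le\|g\|$. By the law of large numbers, $\lambda_c/\lambda_l\to1$ as $m\to\infty$. Hence (10) tends to $\mathcal E_*$.

Finally, project the two smallest classes onto the span of the training set. This gives Gaussians with covariance $I/p$, whose means are at distance $\Delta$ with $\Delta^2=8\mathcal E_*+o(1)$. By the Neyman–Pearson lemma, the two class-conditional errors sum to at least $2\Phi(-\sqrt p\,\Delta/2)$. This has exponent $\mathcal E_*+o(1)$. ∎

## V. Future Work

Our results concern gradient flow, bias-free networks and orthogonal class means, with $p$ taken large after $\epsilon$ is fixed. Proposition IV.4 quantifies the initialization only for the failure of vanilla ERM, and only in the SSM. Polynomial bounds in Theorem IV.2 remain open. It is also open which of biases, normalization, step-size noise and adaptive optimizers can return a neuron to a lost class.

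## Appendix A. Background on Reweighting and Alignment

### A. Reweighting in the Overparameterized Regime

The limit is known to be independent of the weights for linear models and in the kernel regime [3], [4], [6]. Margin characterizations for homogeneous networks concern runs that fit all the data, or global minimizers [5], [8]. Theorem IV.2 is consistent with these results, because here the weights decide which data are fit at all.

CE dynamics are known for the balanced linear UFM under Hadamard initialization [9], and sequential learning of classes has been analyzed for logistic regression [10]. Test errors of overparameterized linear classifiers on imbalanced mixtures are studied in [4], [22].

The weights (5) can be viewed as a static version of the per-class gradient normalization of [19]. The early-stopped classifier in Theorem IV.5 has equal norms across classes, which [21] imposes after training.

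### B. Alignment and Collapse

Early alignment of ReLU neurons was identified in [11]. Boursier and Flammarion [12] show, on a three-point regression problem, that it can prevent interpolation forever. For scalar outputs and orthogonal inputs, the dynamics are analyzed in [14]–[16], and logarithmic width suffices to fit the data [15].

The closest multi-class result is that of Min, Zhu and Vidal [13]. For orthogonally separable data, under additional assumptions on the shape of the initialization, they prove convergence to a classifier of the form $F_\lambda$ with every class present. We follow the same broad plan of class separation followed by a margin argument. What we add is the outcome of the competition from Gaussian initialization, and its dependence on class sizes and weights.

Minority collapse [17], [18] is a property of norm-constrained or regularized minimizers, and occurs above a threshold imbalance. The loss of classes here needs no regularization, and occurs at every $R>1$ once $k$ is large. Competition between frequent and rare tasks for limited capacity is discussed in [20]. Here classes are lost even when the width far exceeds what is needed to represent them.

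## Appendix B. Analysis Details

### A. The SSM at Small Initialization

Fix $g_1,\dots,g_m$ for which Lemma IV.1 holds.

**Lemma B.1.** *There is $T_0$ such that, for all small $\epsilon$, the solution of (3) has the following properties.*

*(a) We have $u_{jc_j}>0$ for all $t>0$. For $c\ne c_j$, there is $t_{jc}<T_0$ such that $u_{jc}>0$ on $(0,t_{jc})$, while $u_{jc}=0$ and $\langle w_j,r_c\rangle<0$ on $[t_{jc},\infty)$.*

*(b) As $t\to\infty$, every gap between the correct logit of a class in $S$ and a wrong logit is $(1+o(1))\log t$. Moreover, $\sum_j(\|w_j\|^2+\|u_j\|^2)\sim(\log t)/\gamma_S$.*

*(c) Let $c\in S$, $t=\tau\log(1/\epsilon)$ and $\epsilon\to0$. If $\tau>1/(\kappa a_c)$, the loss of class $c$ tends to zero. If $0<\tau<1/(\kappa a_c)$, then for every $j$ with $c_j=c$,*

$$(w_j,u_{jc})/(\epsilon e^{\kappa a_ct})\to A(g_j)\,(z_c/\kappa,\,1).$$

*Proof.* **Up to time $T_0$.** Take $T_0$ larger than every finite elimination time of the $m$ contests. On $[0,T_0]$ we have $r_c=z_c+O(\epsilon^2)$. By Grönwall's inequality, $(w_j,u_j)/\epsilon$ converges uniformly to its contest.

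Consider a loser with $t_c>0$. For small $\delta'$, its contest satisfies

$$w_c>0\text{ on }[0,\delta'],\qquad u_c>0\text{ on }[\delta',t_c-\delta'],\qquad w_c<0\text{ on }[t_c-\delta',T_0].$$

These strict inequalities pass to $\langle w_j,r_c\rangle/\epsilon$ and $u_{jc}/\epsilon$. On the last interval, $u_{jc}/\epsilon$ decreases at a rate bounded below until it reaches zero, where it stays. It is $o(1)$ at $t_c$, so it reaches zero before $T_0$. The winner needs only the first two inequalities, and a class with $g_{jc}<0$ needs only the third. This proves (a) on $[0,T_0]$.

Write $w_j=\alpha_jz_{c_j}/\kappa+w_j^\perp$, with $w_j^\perp\perp z_{c_j}$. In each contest, $w^\perp$ is eventually constant. So there is $D$, independent of $T_0$, such that $\|g_j\|\le D$ and $\sum_j\|w_j^\perp(T_0)\|^2\le D^2\epsilon^2$ for small $\epsilon$.

Enlarge $T_0$ so that $\alpha_j,u_{jc_j}\ge HD\epsilon$ at time $T_0$, where $H$ is a large constant depending only on $k$.

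**After time $T_0$.** We solve the equations with $u_{jc}=0$ for $c\ne c_j$, and check that the corresponding drives stay negative. By uniqueness, this gives the solution of (3).

The classes now decouple. Fix $c\in S$, restrict sums to $\{j:c_j=c\}$, and abbreviate $u_j=u_{jc}$. The logit vector of class $c$ is $\Lambda z_c+f^\perp$, where

$$\Lambda=\frac{s_c}\kappa\sum_j\alpha_ju_j,\qquad f^\perp=s_c\sum_ju_jw_j^\perp .$$

Let $P$ be the total probability of the wrong labels, and let $\tilde p$ be the softmax of $f^\perp$ over those labels. Let $\phi$ be $\tilde p$ minus the uniform law on them. Then $\|\phi\|\le1$ and

$$r_c=P(e_c-\tilde p)=P(z_c/\kappa^2-\phi).$$

Use the clock $\vartheta=a_c\int_{T_0}^tP$, and denote derivatives in $\vartheta$ by primes. The equations become

$$\alpha_j'=u_j/\kappa,\qquad u_j'=\alpha_j/\kappa-\langle w_j^\perp,\phi\rangle,\qquad(w_j^\perp)'=-u_j\phi .$$

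Softmax is monotone, so $\langle f^\perp,\phi\rangle\ge0$. Hence $\sum_j\|w_j^\perp\|^2$ is nonincreasing.

The quantity $\alpha_j^2+\|w_j^\perp\|^2-u_j^2=\epsilon^2\|g_j\|^2$ is conserved. While $\alpha_j$ and $u_j$ are positive, it follows that $|\alpha_j-u_j|\le D\epsilon$ and $|u_j'-u_j/\kappa|\le3D\epsilon$. Both therefore increase forever, $u_j'\le2u_j$, and

$$\big|e^{-\vartheta/\kappa}u_j-u_j(T_0)\big|\le3D\epsilon.\tag{11}$$

Next we show that $\|f^\perp\|\le1$ at all times. Initially it is $O(\epsilon^2)$. When $\|f^\perp\|=1$, compactness gives $\langle f^\perp,\phi\rangle\ge\beta_k>0$. With $U=\sum_ju_j^2$ and $H>2/\beta_k$,

$$\tfrac12(\|f^\perp\|^2)'\le s_c\big(2D\epsilon\sqrt U-\beta_kU\big)<0 .$$

This proves the bound, and so $\tilde p_l\ge e^{-2}/k$ for $l\ne c$. For $H>2e^2k$, a neuron $j$ won by a class $l\ne c$ therefore has

$$\langle w_j,r_c\rangle\le P\big(-\alpha_j\tilde p_l/\kappa+\sqrt2D\epsilon\big)<0 .$$

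The same estimate holds for $c\notin S$, where $\tilde p$ is uniform. This proves (a).

**Rates.** We have $P\asymp e^{-\Lambda}$ and $\Lambda'\asymp\Lambda$. Thus

$$\dot\Lambda\asymp\Lambda e^{-\Lambda},\tag{12}$$

with constants independent of $\epsilon$. It follows that $\Lambda\sim\log t$ and $U\sim\kappa\log t/s_c$, which gives (b).

Since $\|f^\perp\|\le\Lambda$, we have $P=\kappa^2+O(\Lambda)$. While $\Lambda\le1$, (12) gives $\int_{T_0}^t\Lambda=O(\Lambda(t))$, and so $\vartheta=a_c\kappa^2(t-T_0)+O(\Lambda)$. By (11), $\Lambda\asymp\epsilon^2e^{2\kappa a_ct}$ in this range.

Hence $\Lambda$ reaches $1$ at time $\log(1/\epsilon)/(\kappa a_c)+O(1)$. By (12), it then passes any fixed level in bounded time. This settles the case $\tau>1/(\kappa a_c)$.

For smaller $\tau$, we have $\Lambda\to0$. By (11), every limit point of $u_j/(\epsilon e^{\kappa a_ct})$ is within $3De^{-\kappa a_cT_0}$ of the contest value $e^{-\kappa a_cT_0}u_c(T_0)$. Since $T_0$ can be arbitrarily large, the limit is $A(g_j)$. The claim for $w_j$ follows from $w_j=u_jz_c/\kappa+O(\epsilon)$. ∎

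### B. From the SSM to the Network

Fix a small $\epsilon$. Call a sequence of data sets and first-layer initializations *admissible* if:

- $K\to K^0$, $h_{ji}(0)\to0$ and $\|v_j(0)\|\to\epsilon$;
- each neuron starts with a positive preactivation on some example of each class.

Write $d_{ji}=\langle w_j,r_i\rangle$.

**Lemma B.2.** *Along any admissible sequence, uniformly on bounded time intervals, $w_j$ converges to its value in the SSM, and*

$$\Big\|v_j-v_j(0)-\sum_cu_{jc}\hat x_c\Big\|\to0.$$

*Proof.* The residuals are bounded, so $(w,h)$ is equi-Lipschitz on bounded intervals. Pass to a subsequence along which $(w,h)$ converges uniformly and $\chi$ converges weak-$*$. The limit has $h(0)=0$. It satisfies the equation for $w_j$ in (2), the constraints on $\chi$, and

$$\dot h_{ji}=\omega_c\sum_{i'\in I_c}K^0_{ii'}\chi_{ji'}d_{ji'}\qquad(i\in I_c).\tag{13}$$

We show that $h_{ji}=s_cu_{jc}$.

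*Frozen pairs.* Suppose that $h_{ji}=0$ for all $i\in I_c$ at the start of an interval on which these $d_{ji}$ are negative. Then $h_{ji}\le0$ throughout. If $\chi_{ji}>0$, then $h_{ji}=0$ and $\dot h_{ji}<0$, which can happen only on a null set. So $\chi_{ji}=0$ almost everywhere, and $h_{ji}$ stays zero. This applies at $t=0$ when $g_{jc}<0$.

*Active pairs.* Suppose that $g_{jc}>0$. Far enough along the sequence, $d_{ji}\ge\epsilon g_{jc}/2$ for $i\in I_c$ on a fixed short interval. As long as one example of $I_c$ is active, every $i\in I_c$ has $\dot h_{ji}\ge\omega_c\rho\epsilon g_{jc}/4$. The initially active example therefore stays active. In the limit, all these $h_{ji}$ are positive for small $t>0$.

The limit thus starts with the activation pattern of the SSM. For a fixed pattern, the equations form a smooth ODE. The SSM solves this ODE with $h_{ji}=s_cu_{jc}$, because $\omega_c(1+\rho n_c)=s_ca_c$. So the two solutions agree initially.

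Suppose that they agree up to some positive time. By Lemma B.1(a), each pair $(j,c)$ is then either strictly active, or zero with negative drive. Both solutions keep this pattern a little longer, so the agreement extends. Hence they agree at all times.

Finally, $v_j-v_j(0)-\sum_cu_{jc}\hat x_c$ lies in the span of the data, and its inner products with the data tend to zero. Since $K^0\succeq I$, its norm tends to zero. ∎

### C. The Max-Margin Network

**Lemma B.3.** *For every $\delta>0$ there is $\delta'>0$ with the following property. Suppose that $\|K-K^0\|\le\delta'$, the $w_j$ are centered, and $\|\theta\|=1$. Suppose also that all logit gaps of the examples from classes in $S$ are at least $(1-\delta')\gamma_S$. Then $\|f(x)-F_{\lambda^S}(x)\|\le\delta\|x\|$ for all $x$.*

*Proof.* Describe each neuron by $w_j$, the numbers $h_{ji}$, and the norm of the part of $v_j$ orthogonal to the data. These range over a bounded set whose dimension does not depend on $p$. By compactness, it suffices to identify the neurons when $\delta'=0$.

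Let $\Pi_c$ project onto the span of class $c$. These spans are mutually orthogonal. A sum of $n'$ examples from one class has squared norm $n'+\rho n'^2$. Therefore

$$\frac1{n_cs_c}\sum_{i\in I_c}\sigma(\langle v,x_i\rangle)\le\|\Pi_cv\|,$$

with equality only if $\Pi_cv$ is a nonnegative multiple of $\hat x_c$.

The positive and negative parts of a centered vector $w$ satisfy $\|w_-\|^2\ge\|w_+\|_1^2/(k-1)$. So $\|w_+\|\le\kappa\|w\|$, with equality only if $w$ is a nonnegative multiple of some $z_c$.

A centered logit vector with all gaps at least $\gamma_S$ has correct entry at least $\kappa^2\gamma_S$. Hence

$$\frac\kappa2\le\sum_{c\in S}\frac1{n_cs_c}\sum_{i\in I_c}f(x_i)_c\le\sum_j\sum_{c\in S}(w_{jc})_+\|\Pi_cv_j\|\le\kappa\sum_j\|w_j\|\|v_j\|\le\frac\kappa2 .$$

Equality holds throughout. Each nonzero neuron is therefore a positive multiple of $(z_c/\kappa,\hat x_c)$ for some $c\in S$, and all gaps equal $\gamma_S$. Thus $f=F_{\lambda^S}$. ∎

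### D. Proof of Theorem IV.2

Fix the $g_j$, a small $\epsilon$ and an admissible sequence. Part 2 follows from Lemmas B.1(c) and B.2. For parts 1 and 3 we must control the network on an infinite horizon.

Let $\mathcal O$ be the set of examples whose class is not in $S$, and let $\ell_i$ be the loss of example $i$. Define

$$L=\frac1{\omega_{\min}}\sum_{i\notin\mathcal O}\omega_{y_i}\ell_i,\qquad M=-\log(e^L-1).$$

For $i\notin\mathcal O$ we have $\ell_i\le L\le e^{-M}$, and every logit gap is at least $M$.

Take $\delta'\le1/2$ from Lemma B.3. By Lemmas B.1(b) and B.2, there is $T_1>T_0+1$ such that, far enough along the sequence,

$$M/\|\theta\|^2\ge(1-\delta')\gamma_S\tag{14}$$

at time $T_1$.

**Step 1: the lost examples become exactly inactive.** By Lemmas B.1(a) and B.2, there is $\beta>0$ such that $d_{ji}\le-\beta$ on $[T_0,T_1]$ for all $i\in\mathcal O$. Also $h_{ji}(T_0)=o(1)$.

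Whenever $h_{ji}>0$, we have $\dot h_{ji}\le-\omega_{\min}\beta+o(1)$. Indeed, the other terms from the same class are nonpositive, and inner products with other classes are $o(1)$. So $h_{ji}\le0$ on $[T_0+1,T_1]$ for all $j$ and all $i\in\mathcal O$.

Let $t^*\ge T_1$ be the supremum of the times up to which this remains true.

**Step 2: bounds up to $t^*$.** For $i\in\mathcal O$ we have $f(x_i)=0$, so $d_{ji}=w_{jy_i}$. By (2), this coordinate is nonincreasing. Thus $d_{ji}\le-\beta$ up to $t^*$.

We now adapt the margin argument of Lyu and Li [8]. The lost examples have constant loss, so $\omega_{\min}\dot L=-\|\dot\theta\|^2$. In particular $M$ stays positive. By homogeneity and the concavity of $1-e^{-x}$,

$$\langle\theta,\dot\theta\rangle=2\sum_{i\notin\mathcal O}\omega_{y_i}\langle f(x_i),r_i\rangle\ge2M\sum_{i\notin\mathcal O}\omega_{y_i}(1-e^{-\ell_i})\ge2M\omega_{\min}(1-e^{-L}).$$

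By Cauchy–Schwarz,

$$\dot M=\frac{\|\dot\theta\|^2}{\omega_{\min}(1-e^{-L})}\ge2M\,\frac{\langle\theta,\dot\theta\rangle}{\|\theta\|^2}.$$

So $M/\|\theta\|^2$ is nondecreasing, and (14) holds on $[T_1,t^*)$. For $i\notin\mathcal O$ this gives

$$|d_{ji}|\le\sqrt2\,\|\theta\|\,\ell_i\le2\sqrt{M/\gamma_S}\;e^{-M}\le\gamma_S^{-1/2}.$$

**Step 3: $t^*=\infty$.** Suppose not. On a short interval after $t^*$, we have $d_{ji}\le-\beta/2$ for $i\in\mathcal O$, and $|d_{ji}|\le2\gamma_S^{-1/2}$ otherwise.

Fix $j$, and set $\nu_i=-\omega_{y_i}\chi_{ji}d_{ji}\ge0$ for $i\in\mathcal O$. Then

$$\dot h_{j,\mathcal O}=-K_{\mathcal O\mathcal O}\,\nu+o(1),\qquad K_{\mathcal O\mathcal O}\succeq I/2,$$

where the $o(1)$ does not depend on $t^*$.

If some $h_{ji}$ with $i\in\mathcal O$ is positive, then $\|\nu\|\ge\omega_{\min}\beta/2$, and so $\langle\nu,\dot h_{j,\mathcal O}\rangle\le0$. If none is positive, this inner product is zero almost everywhere.

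Consider

$$\Psi=\sum_{i\in\mathcal O}\omega_{y_i}|d_{ji}|\,\sigma(h_{ji}).$$

On this interval the $d_{ji}$ are Lipschitz and bounded away from zero. Hence $\dot\Psi\le\langle\nu,\dot h_{j,\mathcal O}\rangle+C\Psi\le C\Psi$ for some finite $C$. Since $\Psi(t^*)=0$, it stays zero. This holds for every $j$, which contradicts the definition of $t^*$.

**Step 4: conclusion.** Let $c\notin S$ and $t\ge T_0+1$. The training features of class $c$ vanish, and $w_{jc}<0$ for every $j$. So $f(x)_c\le0$ for every $x$. The logits sum to zero, so $c$ is never the unique maximum. This is part 1, with $T_0+1$ in place of $T_0$.

Inequality (14) and Lemma B.3 give the approximation in part 3. A test point of class $c$ has bounded norm and $\langle\hat x_l,x\rangle=(\rho/s_c)\mathbb 1[l=c]+o(1)$, with probability tending to one. After decreasing $\delta$ if necessary, it is classified correctly whenever $c\in S$. This gives the accuracy.

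The conclusions hold eventually along every admissible sequence. They therefore hold whenever the activation condition is met and $K$, $h(0)$ and $\|v_j(0)\|$ are close enough to their limits. This event has probability at least $1-\zeta-o(1)$, since the data and the $v_j(0)$ are independent of the $g_j$.

The times and thresholds above are finite and positive for almost every $(g_j)$. We replace them by deterministic ones at a cost of less than $\delta$ in probability. ∎

### E. Proof of Proposition IV.4

Rescale time so that the minority rate is $1$. The majority rate is then some $\Gamma\in[\sqrt R,R]$. Put $\bar\Gamma=(1+\Gamma)/2$. All constants below depend only on $R$.

Except with probability $Cme^{-\beta k}$, every neuron has $\|g\|^2\le2k$ and a majority class $l$ with

$$g_l\ge1+\sqrt2\,\Gamma/(\Gamma-\bar\Gamma).$$

**The contest.** Suppose that $\dot N/(2N)\le\bar\Gamma$ at time $t$. By convexity of $\log N$, we have $N(s)\le2ke^{2\bar\Gamma s}$ on $[0,t]$. Hence $b(s)\le\sqrt2\,\Gamma e^{\bar\Gamma s}$ there, and (9) gives

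$$1\le2\sqrt k\,e^{-(\Gamma-\bar\Gamma)t}.$$

So $2Q/N=\dot N/(2N)>\bar\Gamma$ after some time $T'=O(\log k)$. Since $Q\le kb\sqrt N$ and $N\ge1$,

$$b(t)\ge\frac{\sqrt{N(t)}}{2k}\ge\frac{e^{\bar\Gamma(t-T')}}{2k}\qquad(t\ge T').$$

A minority that is not yet eliminated satisfies $\ddot u_c=u_c-b$. For $t\ge T'+2$, therefore,

$$u_c(t)=g_c\sinh t-\int_0^t\sinh(t-s)\,b(s)\,ds\le\sqrt{2k}\,e^t-\frac{e^{\bar\Gamma(t-2-T')}}{2k}.$$

The right side is negative at some $T''=O(\log k)$, which we choose so that also $b\ge1$ afterwards. All minorities are eliminated by time $T''$, and they have $w_c\le-1$ from time $T''+1$ on.

**The SSM.** As long as $\|r_c-z_c\|\le k^{-1/2}$ for all $c$, the matrix with columns $r_c$ has operator norm at most $2$. Each neuron then has norm at most $\epsilon\sqrt{2k}\,e^{2\Gamma t}$.

On $[0,T''+2]$ this gives $\|r_c-z_c\|\le k^{O(1)}m\epsilon^2\max_ls_l$, which is below $k^{-1/2}$ when $C$ is large. So the bound holds on the whole interval.

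The contest field has Lipschitz constant at most $\Gamma$. By Grönwall's inequality, for large $C$, the rescaled neurons and their drives stay within $1/4$ of the contest values.

For a minority $c$, we thus have $u_{jc}(T''+1)\le\epsilon/4$, and the drive is at most $-\epsilon/2$ on $[T''+1,T''+2]$. At time $T''+2$, therefore, $u_{jc}=0$ and $w_{jc}<0$ for every $j$. In this state $r_c=z_c$, the drive equals $w_{jc}$, and $\dot w_{jc}\le0$. The state persists forever. ∎
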